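# Which Frames Can a State-Space Model Remember? Spectral Envelopes and Optimal Wavelet Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

SaFARi turns any frame into a state-space model (SSM), with the aim of bringing sparse and localized representations to online function approximation. However, it spends one state per frame element and decodes linearly. We determine what an SSM can do with a frame when these two conventions are dropped. For every finite frame, the number of states needed to track its coefficients to a fixed accuracy is characterized by the area under the envelope of its power spectra. The lower bound covers random, non-diagonal models with arbitrary readouts. We then show that a single diagonal SSM with $N$ independent random eigenvalues attains the rate $N^{-s}$ of best $N$-term wavelet approximation on every Besov class $B^s_{p,\infty}$ with $p\le2$ and $s>1/p-1/2$. This rate is optimal and has no logarithmic factor. For $p<2$, no deterministic SSM attains it.

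## 1 Introduction

A sequence model with a fixed-size state must decide what to keep about its past. HiPPO (Gu et al., 2020) keeps the first $N$ coefficients of the history in an orthogonal basis and updates them with a linear differential equation. SaFARi (Babaei et al., 2025a) extends this construction to arbitrary frames. Its authors identify wavelets and sparse representation as the intended benefit, and wavelet SSMs have followed (Babaei et al., 2025b; Solozabal et al., 2026).

The advantage of wavelets, however, comes from keeping the *largest* coefficients. For a function of bounded variation, the first $N$ coefficients guarantee an error of order $N^{-1/2}$, while the largest $N$ guarantee $N^{-1}$ (DeVore, 1998). The large coefficients depend on the signal and move as time passes, but the matrices of the SSM stay fixed. A small state would therefore have to give access to many more coefficients than it has entries.

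This paper determines for which frames that is possible. The contributions are:

- **A characterization for all frames.** The number of states needed to track a frame is bounded above and below by its *envelope mass* (Theorem 1). On a sliding window, $n$ Haar coefficients need $\Theta(\log n)$ states and $n$ Fourier coefficients need $\Theta(n)$.
- **Sparse approximation at the optimal rate.** A frame with small envelope mass admits online $k$-term approximation (Theorem 2). One diagonal SSM attains the optimal wavelet rate on all the Besov classes above, under both measures used by SaFARi (Theorem 3).
- **Necessity of both changes.** A linear readout loses a power of $N$, and a deterministic state matrix loses a power of $\log N$ (Theorem 4).

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 gives the characterization, Section 5 treats sparse approximation, and Section 6 discusses computation. All proofs are in the Appendix.

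## 2 Background

### 2.1 State-space models

For $A\in\mathbb C^{N\times N}$ and $B\in\mathbb C^N$, the models for the scaled and translated measures are

$$
\frac{d\vec c}{dT}=-\frac1T A\vec c+\frac1T Bu(T),
\qquad
\frac{d\vec c}{dT}=-\frac1\theta A\vec c+\frac1\theta Bu(T).
\tag{1}
$$

The function to be represented is the window $u_T(x)=u(Tx)$ or $u_T(x)=u(T-\theta+\theta x)$, respectively, for $x\in[0,1]$.

SaFARi computes $A$ and $B$ from $N$ frame elements and their duals. It distinguishes the truncation error of the frame from the mixing error of the recurrence. Zhou et al. (2026) study how many additional states make prescribed coefficients exact. Our question concerns the opposite regime, with far fewer states than coefficients.

### 2.2 Sparse memory and Fourier sampling

Ganguli and Sompolinsky (2010) proposed viewing a linear recurrent network as a compressed sensing device. Charles et al. (2014) proved that $O(k\mu^2\log^4n)$ states suffice for length-$n$ inputs that are $k$-sparse in an orthonormal basis. Here $\mu$ is the coherence of the basis with sinusoids. For a full Haar basis, $\mu^2=n$.

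Diagonal SSMs measure Fourier transforms, so results on Fourier sampling are also relevant. Adcock et al. (2022) obtain the rate $N^{-s}(\log N)^{13/4+\delta}$, for any $\delta>0$, on piecewise Hölder functions.

The closest work to Section 5 is Siegel (2025). He determines, up to logarithms and over a range of parameters, the optimal error on Besov classes from Fourier coefficients on the torus. He also shows that for $p=1$ no fixed set of Fourier coefficients attains the rate of general linear measurements. Theorem 4(c) extends that lower bound to general state matrices and all $p<2$.

### 2.3 Limitations of existing results

These works analyze particular kinds of measurement. They do not say what is possible for a given frame when the state matrix is unrestricted. Their rates for Fourier sampling also contain logarithms.

Those rates hold for all signals simultaneously, whereas ours hold in expectation for each fixed signal. Theorem 4 shows that this weaker form is necessary to remove the logarithms. Table 1 summarizes one case.

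| Model | Readout | Worst-case error |
|---|---|---|
| Any SSM, including HiPPO and SaFARi | linear | $\gtrsim N^{-1/2}$ |
| Any stable deterministic SSM | arbitrary | $\gtrsim N^{-1}(\log N)^{0.15}$ |
| Any random SSM | arbitrary | $\gtrsim N^{-1}$ |
| Diagonal SSM of Theorem 3 | Section 5.1 | $\lesssim N^{-1}$ |

*Table 1: Results for the class $B^1_{1,\infty}$, which contains the functions of bounded variation. For random models the error is the root mean square.*

## 3 Mathematical Preliminaries

We write $X\lesssim Y$ when $X\le CY$ for a constant depending only on fixed parameters, such as $s$ and $p$. We write $\operatorname{rms}(X)=(\mathbb E\|X\|^2)^{1/2}$.

**Histories:** Let $H=L^2(0,\infty)$, with functions extended by zero to $\mathbb R$. Let $H_0$ consist of those $f$ with $e^{\eta\tau}f\in H$ for some $\eta>0$. Put $t_T(\tau)=Te^{-\tau}$ for the scaled measure and $t_T(\tau)=T-\theta\tau$ for the translated measure. The *history* at time $T$ is

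$$f_T(\tau)=e^{-\tau/2}u(t_T(\tau)).$$

Bounded inputs have $f_T\in H_0$. For both measures, the state is

$$
\vec c(T)=\mathcal Sf_T,\qquad
\mathcal Sf=\int_0^\infty e^{-(A-\frac12I)\tau}Bf(\tau)\,d\tau .
\tag{2}
$$

For the scaled measure, $u_T\mapsto f_T$ is unitary. For the translated measure, an approximation of $f_T$ with error $E$ gives one of $u_T$ with error at most $\sqrt e\,E$.

**Transforms:** Write $\mathcal Lf(z)=\int_0^\infty f(\tau)e^{-z\tau}d\tau$ and $\hat f(\omega)=(2\pi)^{-1/2}\int f(\tau)e^{-i\omega\tau}d\tau$. The Jordan form of $A$ gives the following kernel condition:

$$
\mathcal Lf\text{ vanishes at }\lambda-\tfrac12\text{ for every eigenvalue }\lambda,\text{ with multiplicity}
\quad\Longrightarrow\quad \mathcal Sf=0 .
\tag{3}
$$

The transform $\mathcal L$ identifies $H$ with the Hardy space of the right half-plane. We use the standard properties of outer functions and finite Blaschke products there (Garnett, 1981).

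**Atoms:** A function $\psi$ on $[0,1]$ corresponds to the atom

$$
\phi(\tau)=e^{-\tau/2}\psi(e^{-\tau})\ \ \text{(scaled)},\qquad
\phi(\tau)=e^{(\tau-1)/2}\psi(1-\tau)\mathbf 1_{[0,1]}(\tau)\ \ \text{(translated)}.
\tag{4}
$$

Then $\langle f_T,\phi\rangle$ equals $\langle u_T,\psi\rangle$ or $e^{-1/2}\langle u_T,\psi\rangle$, respectively.

**Frames:** For a frame $\{\phi_i\}_{i\in\Gamma}$ of $H$, fix a dual frame and a constant $\beta$ such that

$$
f=\sum_i\langle f,\phi_i\rangle\widetilde\phi_i,\qquad
\Big\|\sum_ia_i\widetilde\phi_i\Big\|^2\le\beta\sum_i|a_i|^2 .
$$

**Signal classes:** For an integer $r>s$, the Besov quasi-norm on $[0,1]$ is

$$\|v\|_{B^s_{p,\infty}}=\|v\|_p+\sup_{h>0}h^{-s}\|\Delta_h^rv\|_p,$$

where $\Delta_h^r$ is the $r$-th difference. We assume $0<p\le2$ and $s>\gamma:=1/p-1/2$. The size of an input is $R_T(u)=\|u_T\|_{B^s_{p,\infty}}$ for the scaled measure and $R_T(u)=\sup_{t\le T}\|u_t\|_{B^s_{p,\infty}}$ for the translated measure.

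## 4 Tracking a frame

### 4.1 Formulation

A *random SSM* is a random pair $(A,B)$, drawn once and independently of the input. A *readout* is any measurable function of $(A,B,\vec c)$.

We call the model *admissible* if every eigenvalue of $A$ has real part at least $1/2$. This ensures that (2) is defined on $H_0$. Only Theorem 1 and its consequences use this restriction.

**Definition 1.** Let $\Phi=\{\phi_i\}_{i=1}^n\subset H$ with $\|\phi_i\|\le1$. The *tracking size* $N_\varepsilon(\Phi)$ is the least $N\ge1$ for which some admissible random SSM with $N$ states has readouts $D_i$ satisfying

$$
\operatorname{rms}\big(D_i(\mathcal Sf)-\langle f,\phi_i\rangle\big)\le\varepsilon\|f\|
\qquad\text{for all }i\text{ and all }f\in H_0 .
$$

**Definition 2.** The *envelope mass* of $\Phi$ at accuracy $\varepsilon$ is

$$
\Lambda_\varepsilon(\Phi)=\inf\Big\{\int_{\mathbb R}\max_i|\hat b_i(\omega)|^2\,d\omega\ :\ b_i\in L^2(\mathbb R),\ \|b_i-\phi_i\|_{L^2(0,\infty)}\le\varepsilon\Big\}.
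$$

This is a convex program in the frame alone. Delaying an atom does not change its power spectrum, so arbitrarily many delays of one atom have envelope mass at most $1$.

For a probability density $q$, the *diagonal model with density $q$* is

$$
A=\tfrac12I+i\operatorname{diag}(\omega_1,\dots,\omega_N),\qquad B_j=(2\pi)^{-1/2},\qquad \omega_j\overset{\text{iid}}{\sim}q .
\tag{5}
$$

Its states are $c_j=\hat f_T(\omega_j)$. Its eigenvalues lie on the line used by the S4D initializations (Gu et al., 2022).

### 4.2 The characterization

**Theorem 1.** *For every $\Phi$ as in Definition 1 and every $0<\varepsilon\le1$,*

$$
\frac1{11}\,\Lambda_{2\varepsilon}(\Phi)\ \le\ N_\varepsilon(\Phi)\ \le\ 1+\frac2{\varepsilon^2}\,\Lambda_{\varepsilon/2}(\Phi).
$$

*The upper bound is attained by a model of the form (5) with linear readouts.*

The proof is in Appendix A.1. Neither bound involves the number of atoms, and no smoothness or orthogonality is assumed.

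The upper bound is importance sampling, as in Hinrichs (2010) and Krahmer and Ward (2014). The main content is the lower bound. It shows that, at fixed accuracy, correlated eigenvalues, varied decay rates, Jordan blocks and nonlinear readouts cannot avoid the cost of the envelope.

The factor $\varepsilon^{-2}$ between the bounds is unavoidable. The atom $e^{-\tau/2}$ has $N_\varepsilon=1$. A family of at least $\varepsilon^{-2}$ disjoint delays of a unit-norm pulse has $N_\varepsilon\ge1/(4\varepsilon^2)$. Both have envelope mass of order $1$ for small $\varepsilon$ (Appendix A.2).

### 4.3 Standard bases

**Corollary 1.** *Fix $0<\varepsilon\le1/5$, and form $\Phi$ by (4) from the first $n\ge2$ elements of an orthonormal basis.*

- *For Legendre polynomials under the scaled measure, $N_\varepsilon\asymp\log n$.*
- *For Haar wavelets under either measure, $N_\varepsilon\asymp\log n$.*
- *For Fourier modes under the translated measure, $N_\varepsilon\asymp n$.*

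The proof is in Appendix A.2. The same density $q$ serves the first two cases, so the basis can be chosen after the input has been read. In contrast, a deterministic SSM needs at least $(1-\varepsilon^2)n$ states for any $n$ orthonormal atoms in $H_0$.

## 5 Sparse representation

### 5.1 The readout

The readout works in stages, each using a separate group of states of the model (5). A stage has the following parameters:

- a finite candidate set $\Gamma_0\subset\Gamma$;
- integer *prices* $w_i\ge1$ with $|\hat\phi_i|^2\le w_iq$, where $\phi_i$ may be extended in any way to an element of $L^2(\mathbb R)$;
- integer *repetition numbers* $L_i\ge4$;
- a *budget* $K$ and a number of states $m$ such that

$$
\sum_{i\in\Gamma_0}w_iL_i2^{-L_i}\le K\le m .
\tag{6}
$$

Call $S\subset\Gamma_0$ *affordable* if $\sum_{i\in S}w_iL_i\le K$. Given an estimate $g$ from earlier stages, proceed as follows.

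1. For each candidate with $w_iL_i\le K$, form the $m$ numbers $(c_j-\hat g(\omega_j))\overline{\hat\phi_i(\omega_j)}/q(\omega_j)$. Average them in $L_i$ disjoint groups of size $\lfloor m/L_i\rfloor$.
2. Take the median of these averages, separately in the real and imaginary parts. Add $\langle g,\phi_i\rangle$ to obtain $a_i'$.
3. Choose an affordable $S'$ maximizing $\sum_{i\in S'}|a_i'|^2$, and return $g^+=\sum_{i\in S'}a_i'\widetilde\phi_i$.

This combines medians of means (Alon et al., 1999), iterative estimation of a sparse residual (Indyk and Kapralov, 2014), and weighted sparsity (Rauhut and Ward, 2016). Following Krieg (2019), we let the stage sizes grow geometrically.

**Lemma 1.** *For every $f\in H_0$ and every fixed affordable set $S$,*

$$
\operatorname{rms}(f-g^+)\le\sqrt\beta\,\Big[\Big(\sum_{i\in\Gamma\setminus S}|\langle f,\phi_i\rangle|^2\Big)^{1/2}+28\sqrt{K/m}\,\operatorname{rms}(f-g)\Big].
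$$

The proof is in Appendix A.3. Condition (6) allows some coefficient estimates to be poor and controls only their total effect. It replaces a union bound, which would cost a logarithm.

### 5.2 Arbitrary frames

Let $\Phi$ consist of $n$ elements of a frame. Let $\sigma_j(f)$ be the $\ell^2$ norm of all frame coefficients of $f$ that remain after removing the $j$ largest among those indexed by $\Phi$.

**Theorem 2.** *For $s>0$ and $1\le k\le n$, there is a model (5) with*

$$N\le C_s(1+\beta)\big(1+\Lambda_0(\Phi)\big)\,k\log(2n/k)$$

*states and a readout $f^\#$ such that every $f\in H_0$ satisfies*

$$
\operatorname{rms}(f-f^\#)\le C_s\sqrt\beta\,k^{-s}\max_{0\le j\le k}(j+1)^s\sigma_j(f).
$$

The proof is in Appendix A.4. Thus every algebraic rate of $k$-term approximation in the frame can be achieved online.

### 5.3 Wavelets

For wavelets, Theorem 2 still leaves logarithms. Letting the prices and repetition numbers vary with scale removes them.

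**Theorem 3.** *Consider the model (5) with $N$ states and density*

$$
q_N(\omega)=\frac1{2\pi|\omega|\,\big(1+\log^2(|\omega|/N)\big)} .
$$

*For either measure, every $0<p\le2$ and every $s>1/p-1/2$, there is a readout $u_T^\#$ such that*

$$
\Big(\mathbb E\,\|u_T-u_T^\#\|_{L^2[0,1]}^2\Big)^{1/2}\le C_{s,p}\,N^{-s}R_T(u)
$$

*for every input $u$ and every time $T$.*

The proof is in Appendix A.5. The model does not depend on $s$, $p$ or the wavelet. The readout does not depend on $T$ or $R_T(u)$.

### 5.4 Lower bounds

Put $\bar p=\max(p,1)$ and define

$$
\mu_p=\Big(\frac1{2\pi}\int_0^{2\pi}|1+e^{i\tau}|^{\bar p}\,d\tau\Big)^{1/\bar p},
\qquad
\kappa_p=\log_2\frac{\sqrt2}{\mu_p}.
$$

Then $\kappa_p>0$ for $p<2$, and $\kappa_1=0.151\ldots$

**Theorem 4.** *For either measure, let $E$ be the supremum of $\operatorname{rms}(u_T-u_T^\#)$ over bounded real inputs with $R_T(u)\le1$, for a stable SSM with $N$ states and a given readout.*

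*(a) For every random SSM and every readout, $E\gtrsim N^{-s}$.*

*(b) If the readout is linear in the state, then $E\gtrsim N^{-s+1/p-1/2}$.*

*(c) If the SSM is deterministic and $p<2$, then $E\gtrsim N^{-s}(\log N)^\kappa$ for every $0<\kappa<\kappa_p$ and every readout.*

The proof is in Appendix A.6. Parts (a) and (b) are standard width arguments. Part (c) uses the cube lemma of Szemerédi (1969) and the classical fact that combinatorial cubes support concentrated trigonometric polynomials (Fournier and Pigno, 1983). The new step makes such a polynomial invisible to an arbitrary state matrix.

## 6 Computational efficiency

The model (5) consists of $N$ independent scalar recurrences. An update takes $O(N)$ operations and is fully parallel, and no diagonalization is needed.

The readout runs only when a reconstruction is requested. In Theorem 3 it examines $N^{O(1)}$ candidates. Step 3 is a knapsack problem with integer budget at most $N$, so dynamic programming gives a polynomial number of arithmetic operations. The density $q_N$ has heavy tails, but frequencies above a fixed power of $N$, depending on $s$ and $p$, can be discarded (Appendix A.5).

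## 7 Conclusions

The cost of tracking a frame with an SSM is governed by the envelope of its spectra and can be exponentially smaller than the size of the frame. For wavelets, random eigenvalues and a nonlinear readout give a fixed linear recurrence the same rate as adaptive offline compression.

The results are in continuous time and exact arithmetic. They do not address discretization or training. The sharp power of $\log N$ for deterministic models is not determined here.

## References

- B. Adcock, S. Brugiapaglia, M. King-Roskamp. Do log factors matter? On optimal wavelet approximation and the foundations of compressed sensing. *Found. Comput. Math.*, 2022. arXiv:1905.10028.
- N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*, 1999.
- H. Babaei, M. White, S. Alemohammad, R. Baraniuk. SaFARi: State-space models for frame-agnostic representation. arXiv:2505.08977, 2025a.
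- H. Babaei, M. White, S. Alemohammad, R. Baraniuk. WaLRUS: Wavelets for long-range representation using SSMs. arXiv:2505.12161, 2025b.
- A. Charles, H. L. Yap, C. Rozell. Short-term memory capacity in networks via the restricted isometry property. *Neural Comput.*, 2014.
- A. Cohen. *Numerical Analysis of Wavelet Methods*. Elsevier, 2003.
- A. Cohen, I. Daubechies, P. Vial. Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.*, 1993.
- R. DeVore. Nonlinear approximation. *Acta Numerica*, 1998.
- J. Fournier, L. Pigno. Analytic and arithmetic properties of thin sets. *Pacific J. Math.*, 1983.
- S. Ganguli, H. Sompolinsky. Short-term memory in neuronal networks through dynamical compressed sensing. *NeurIPS*, 2010.
- J. Garnett. *Bounded Analytic Functions*. Academic Press, 1981.
- A. Gu, T. Dao, S. Ermon, A. Rudra, C. Ré. HiPPO: Recurrent memory with optimal polynomial projections. *NeurIPS*, 2020.
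- A. Gu, K. Goel, A. Gupta, C. Ré. On the parameterization and initialization of diagonal state space models. *NeurIPS*, 2022.
- A. Hinrichs. Optimal importance sampling for the approximation of integrals. *J. Complexity*, 2010.
- P. Indyk, M. Kapralov. Sample-optimal Fourier sampling in any constant dimension. *FOCS*, 2014.
- F. Krahmer, R. Ward. Stable and robust sampling strategies for compressive imaging. *IEEE Trans. Image Process.*, 2014.
- D. Krieg. Optimal Monte Carlo methods for $L^2$-approximation. *Constr. Approx.*, 2019.
- H. Rauhut, R. Ward. Interpolation via weighted $\ell_1$ minimization. *Appl. Comput. Harmon. Anal.*, 2016.
- J. Siegel. Nearly optimal bounds on the Fourier sampling numbers of Besov spaces. arXiv:2508.13991, 2025.
- R. Solozabal et al. WaveSSM: Multiscale state-space models for non-stationary signal attention. arXiv:2602.22266, 2026.
- E. Szemerédi. On sets of integers containing no four elements in arithmetic progression. *Acta Math. Acad. Sci. Hungar.*, 1969.
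- B. Zhou, R. Gao, Z.-Y. Li. Discrete history operators: Exact state-space realization for sequence memory. arXiv:2611.07396, 2026.

## A Appendix

### A.1 Proof of Theorem 1

**Upper bound.** Let $N=1+\lfloor2\varepsilon^{-2}\Lambda_{\varepsilon/2}\rfloor$. Choose $b_i$ as in Definition 2, at accuracy $\varepsilon/2$, with

$$M:=\int\max_i|\hat b_i|^2<\varepsilon^2N/2.$$

If $M=0$, the zero readout suffices. Otherwise use (5) with $q=\max_i|\hat b_i|^2/M$, and put

$$D_i=\frac1N\sum_jc_j\frac{\overline{\hat b_i(\omega_j)}}{q(\omega_j)} .$$

By Plancherel, $D_i$ has mean $\langle f,b_i\rangle$ and variance at most $M\|f\|^2/N$. Its mean square error is therefore at most $(\varepsilon^2/4+\varepsilon^2/2)\|f\|^2$.

**Lower bound.** Suppose that an admissible model with $N$ states tracks $\Phi$ to accuracy $\varepsilon$.

*Step 1: damping.* Choose $\eta>0$ such that $\|\phi_i-e^{-\eta\tau}\phi_i\|\le(2-\sqrt e)\varepsilon$ for all $i$. The state of $(A+\eta I,B)$ on $f\in H$ equals the state of $(A,B)$ on $e^{-\eta\tau}f\in H_0$. Hence the damped model estimates $\langle f,e^{-\eta\tau}\phi_i\rangle$ with rms error at most $\varepsilon\|f\|$, for every $f\in H$.

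We work with the damped model, whose state map $\mathcal S$ is bounded on $H$. Write its eigenvalues as $\frac12+z_j$, so that $\operatorname{Re}z_j\ge\eta$. Define

$$
P_z(\omega)=\frac{\operatorname{Re}z}{\pi|i\omega-z|^2},\qquad
\rho=\mathbb E\sum_{j=1}^NP_{z_j}.
$$

Then $\int\rho=N$. Also $\rho$ is bounded below by a positive multiple of $(1+\omega^2)^{-1}$, because $z_1$ lies in some compact subset of the half-plane with positive probability.

Fix $i$ and let $\phi=e^{-\eta\tau}\phi_i$. We will prove that

$$
|\langle f,\phi\rangle|\le\sqrt e\,\Big(\varepsilon\|f\|+2\int|\hat f|\sqrt\rho\Big)\qquad(f\in H).
\tag{7}
$$

*Step 2: a fixed family of signals.* Let $f\ne0$, so that $\hat f\ne0$ almost everywhere. Put

$$Y=\int|\hat f|\sqrt\rho,\qquad v=\frac{|\hat f|}{Y\sqrt\rho}.$$

Then $0<Y<\infty$ and $\int v\rho=1$. Thus $\log(1+v)$ is integrable against $(1+\omega^2)^{-1}$, and there is an outer function $O$ with $|O(i\omega)|^2=1/(1+v(\omega))$. In the right half-plane,

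$$\log|O(z)|^2=-\int\log(1+v)P_z,$$

so $0<|O(z)|<1$. Define $f_m\in H$ by $\mathcal Lf_m=O^m\mathcal Lf$ for $m\ge0$. These signals do not depend on the draw of the model, and

$$\sum_{m\ge1}\|f_m\|^2=\int\frac{|\hat f|^2}{v}=Y^2 .$$

*Step 3: an invisible combination.* For each draw, expand the finite Blaschke product

$$
\Psi(\zeta)=\prod_{j=1}^N\frac{\zeta-O(z_j)}{1-\overline{O(z_j)}\,\zeta}=\sum_{m\ge0}\alpha_m\zeta^m,
\qquad \sum_m|\alpha_m|^2=1 .
$$

Let $h=\sum_m\alpha_mf_m$. Then $\mathcal Lh=(\Psi\circ O)\,\mathcal Lf$. The $j$-th factor of $\Psi\circ O$ vanishes at $z_j$, so (3) gives $\mathcal Sh=0$, including when eigenvalues repeat. The Cauchy–Schwarz and Jensen inequalities give

$$
\|h-\alpha_0f\|\le Y,\qquad
\mathbb E|\alpha_0|^2\ge\exp\Big(-\int\rho\log(1+v)\Big)\ge e^{-1}.
\tag{8}
$$

*Step 4: reflection.* Let $\xi_m$ be independent standard complex Gaussians, independent of the model, and put $g=\sum_m\xi_mf_m$. Then $\mathbb E\|g\|^2=\|f\|^2+Y^2$.

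Condition on the model. The variable $Z=\sum_m\xi_m\bar\alpha_m$ is standard Gaussian, and the reflected sequence $(\xi_m-2Z\alpha_m)$ has the same law as $(\xi_m)$. Hence $g$ and $g-2Zh$ have the same law and the same state. Their inner products with $\phi$ differ by $2Z\langle h,\phi\rangle$. By the parallelogram law, every readout has conditional mean square error at least $|\langle h,\phi\rangle|^2$ on the input $g$.

Averaging over the model and applying the tracking guarantee gives

$$\operatorname{rms}\langle h,\phi\rangle\le\varepsilon(\|f\|+Y).$$

Together with (8) and $\|\phi\|\le1$, this yields $e^{-1/2}|\langle f,\phi\rangle|\le\varepsilon\|f\|+(1+\varepsilon)Y$. This proves (7).

*Step 5: duality.* The set

$$
\big\{\,b|_{(0,\infty)}+r\ :\ |\hat b|\le2\sqrt{e\rho}\ \text{a.e.},\ r\in H,\ \|r\|\le\sqrt e\,\varepsilon\,\big\}
$$

is convex and weakly compact. Its support function is the right side of (7), so it contains $\phi$ by Hahn–Banach.

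Each $\phi_i$ is therefore within $2\varepsilon$, on $(0,\infty)$, of some $b_i$ with $|\hat b_i|^2\le4e\rho$. Since $\rho$ does not depend on $i$, we obtain $\Lambda_{2\varepsilon}\le4eN\le11N$. $\square$

### A.2 Proof of Corollary 1 and the remarks in Section 4

Say that an atom has *bandwidth* $b\ge1$ if

$$|\hat\phi(\omega)|^2\lesssim\min(1/b,\ b/\omega^2).$$

For the orthonormal Legendre polynomial of degree $m$ under the scaled measure, Rodrigues' formula gives

$$|\hat\phi(\omega)|^2=\frac{2m+1}{2\pi\big((m+\frac12)^2+\omega^2\big)},$$

so the bandwidth is $m+1$.

Next, consider functions $\psi_{j,l}$ on $[0,1]$, with $l\ge1$, satisfying

$$
\operatorname{supp}\psi_{j,l}\subset\{|2^jx-l|\le C\},\qquad
\|\psi_{j,l}\|_\infty+\operatorname{Var}(\psi_{j,l})\lesssim2^{j/2}.
\tag{9}
$$

This includes the Haar functions. Under the translated measure, a direct bound and one integration by parts give bandwidth $2^j$. Under the scaled measure,

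$$\sqrt{2\pi}\,\hat\phi(\omega)=\int_0^1\psi_{j,l}(x)\,x^{-1/2+i\omega}dx .$$

The same two estimates give $|\hat\phi(\omega)|\lesssim\min(l^{-1/2},\,l^{1/2}/|\omega|)$, so the bandwidth is $l$.

If all bandwidths lie in $[1,n]$, then $\max_i|\hat\phi_i|^2\lesssim\min(1,1/|\omega|,n/\omega^2)$, and hence $\Lambda_0\lesssim\log n$. In every case $\Lambda_0\le n$. Theorem 1 now gives the upper bounds.

For the lower bounds, Definition 2 and Cauchy–Schwarz imply that, for any $g_i\in H$,

$$
\sum_i\big(|\langle g_i,\phi_i\rangle|-2\varepsilon\|g_i\|\big)\le\Lambda_{2\varepsilon}^{1/2}\,\Big\|\sum_i|\hat g_i|\Big\|_2 .
\tag{10}
$$

In the Legendre and Haar cases, select $J\asymp\log n$ atoms with bandwidths $2^i$, $0\le i<J$, and take $g_i=\phi_i$. Their norms are at least $e^{-1/2}>2\varepsilon$, and

$$\int|\hat\phi_i||\hat\phi_{i'}|\lesssim(1+|i-i'|)\,2^{-|i-i'|/2}.$$

Thus (10) gives $J\lesssim(\Lambda_{2\varepsilon}J)^{1/2}$.

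For the Fourier mode $e^{2\pi imx}$, take $g_m=\sqrt2\sin(\pi\tau)e^{-2\pi im\tau}\mathbf 1_{[0,1]}$. Then $\|g_m\|=1$, $|\langle g_m,\phi_m\rangle|>1/2$, and $|\hat g_m(\omega)|\lesssim(1+|\omega+2\pi m|)^{-2}$. Thus (10) gives $n\lesssim(\Lambda_{2\varepsilon}n)^{1/2}$. Theorem 1 completes the proof. $\square$

*Deterministic models.* Let $P$ project onto the kernel of $\mathcal S$ within the span of $n$ orthonormal atoms. Testing on $\pm P\phi_i$ gives $\|P\phi_i\|\le\varepsilon$. Hence $n-N\le\operatorname{tr}P\le n\varepsilon^2$.

*Disjoint pulses.* If $2N\le n$, take a standard Gaussian vector in the span of $2N$ pulses. Reflecting its component in the kernel shows that the total mean square error on these coefficients is at least $N$. Definition 1 bounds it by $4N^2\varepsilon^2$, so $N\ge1/(4\varepsilon^2)$. If $2N>n\ge\varepsilon^{-2}$, the same conclusion is immediate. For both this family and the single atom $e^{-\tau/2}$, (10) gives $(1-2\varepsilon)^2\le\Lambda_{2\varepsilon}\le1$ when $\varepsilon<1/2$.

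### A.3 Proof of Lemma 1

Condition on $g$ and put $r=f-g$. Write $a_i=\langle f,\phi_i\rangle$ and $x_i=a_i'-a_i$.

Each number in step 1 has mean $\langle r,\phi_i\rangle$ and second moment at most $w_i\|r\|^2$. Each group average therefore has variance at most

$$v_i=2w_iL_i\|r\|^2/m .$$

If $|x_i|^2>y$, then at least half of the averages differ from their mean by more than $\sqrt{y/2}$. For $y\ge2v_i$, Chebyshev's inequality and independence give

$$\Pr(|x_i|^2>y)\le2^{L_i}(2v_i/y)^{L_i/2}=(8v_i/y)^{L_i/2}.$$

Integrating, and using $L_i\ge4$, we obtain $\mathbb E(|x_i|^2-32v_i)_+\le32v_i2^{-L_i}$.

Let $U=S\cup S'$, so that $\sum_{i\in U}w_iL_i\le2K$ always. By (6),

$$
\mathbb E\|x_U\|^2\le\frac{64\|r\|^2}{m}(2K+K)=\frac{192K}{m}\|r\|^2 .
$$

The choice of $S'$ gives $\|a'_{U\setminus S'}\|\le\|a'_{U\setminus S}\|$. Hence

$$\|a_U-a'_{S'}\|\le\|x_U\|+\|a'_{U\setminus S}\|\le2\|x_U\|+\|a_{U\setminus S}\| .$$

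Including the coordinates outside $U$ gives $\|a-a'_{S'}\|\le2\|x_U\|+\|a_{\Gamma\setminus S}\|$. Apply the synthesis bound and $2\sqrt{192}<28$, then average over $g$ using Minkowski's inequality. $\square$

### A.4 Proof of Theorem 2

Let $w=1+\lfloor\Lambda_0(\Phi)\rfloor$. By Definition 2, there are extensions of the atoms and a density $q$ with $|\hat\phi_i|^2\le wq$.

Start from $g=0$ and run stages $\nu=0,\dots,\lfloor\log_2k\rfloor$, with candidate set $\Phi$ and

$$
L_i=L=4+\lceil\log_2(n/2^\nu)\rceil,\qquad K=wL2^\nu,\qquad m=\big\lceil(28\cdot2^{s+1})^2(1+\beta)K\big\rceil .
$$

Then (6) holds, and every set of $2^\nu$ candidates is affordable. Summing $m$ over the stages gives the stated bound on $N$.

Put $R=\max_{j\le k}(j+1)^s\sigma_j(f)$. By Lemma 1, the rms errors satisfy

$$E_\nu\le\sqrt\beta R\,2^{-s\nu}+2^{-s-1}E_{\nu-1},\qquad E_{-1}=\|f\|\le\sqrt\beta R .$$

Induction gives $E_\nu\le2\sqrt\beta R\,2^{-s\nu}$. $\square$

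### A.5 Proof of Theorem 3

Put $R=R_T(u)$ and $\delta=s-\gamma>0$. The Besov space embeds in $L^{p'}$ for some $p'>2$, so $f_T\in H_0$ whenever $R<\infty$.

**The frame.** We use the following standard fact (Cohen et al., 1993; Cohen, 2003, Chapter 3). There is an orthonormal wavelet basis $\{\psi_{j,l}:j\ge0,\ 1\le l\le n_j\}$ of $L^2[0,1]$, with $n_j\le2^{j+1}$, that satisfies (9) and

$$\big\|(\langle v,\psi_{j,l}\rangle)_l\big\|_{\ell^p}\lesssim2^{-j\delta}\|v\|_{B^s_{p,\infty}} .$$

Here the finitely many coarse scaling functions are assigned to the first levels.

For the scaled measure, (4) gives an orthonormal basis of $H$. For the translated measure, take the atoms (4) together with their delays by $y=0,1,2,\dots$. These form a Riesz basis with $\beta=e$, whose coefficients are $e^{-(y+1)/2}\langle u_{T-y\theta},\psi_{j,l}\rangle$.

Group the atoms into blocks $(y,j)$, with only $y=0$ in the scaled case. The coefficient vector of each block satisfies

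$$\|a_{y,j}\|_{\ell^p}\lesssim R\,2^{-y/2-j\delta}.\tag{11}$$

**Prices.** An atom of bandwidth $b$ satisfies

$$
\frac{|\hat\phi(\omega)|^2}{q_N(\omega)}
\lesssim\min\Big(\frac{|\omega|}b,\frac b{|\omega|}\Big)\Big(1+\log^2\frac{|\omega|}N\Big)
\lesssim1+\log^2\frac bN .
$$

Choose integer prices of this order. For $k\ge1$, any set $S$ of at most $k$ atoms in block $(y,j)$ then has

$$
\sum_{i\in S}w_i\lesssim k\big(1+\log^2(k/N)+\log^2(2^j/N)\big).
\tag{12}
$$

This is immediate when $b=2^j$. When $b=l$, use $\sum_{l\le k}\log^2(k/l)\le2k$ for the indices $l\le k$. For $k<l\le2^{j+1}$, bound $\log^2(l/N)$ by its values at the two endpoints.

**Stage $J$.** For $0\le J\le\log_2N$, put

$$
D=\log_2N-J,\qquad d=|j-J|+y,\qquad
\eta=\frac{\min(\delta,1/2)}{2s+1},\qquad k_{y,j}=2^{J-\eta d}.
$$

The candidates are the atoms in blocks with $k_{y,j}\ge1$, and their repetition numbers are $L=4+2d$. Let $S_J$ contain the $\lfloor k_{y,j}\rfloor$ largest coefficients of each block, or the whole block if it has fewer elements.

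At most $2d+1$ blocks share a given value of $d$. Apply (12) first with $k=k_{y,j}$ and then with $k=2^{j+1}\le2^{J+d+1}$. This gives

$$
\sum_{i\in S_J}w_iL_i+\sum_{i\in\Gamma_0}w_iL_i2^{-L_i}
\lesssim2^J\sum_{d\ge0}\big(2^{-\eta d}+2^{-d}\big)(1+d)^2(1+D+d)^2
\lesssim2^J(1+D)^2 .
$$

We can therefore choose $K_J\asymp2^J(1+D)^2$ so that $S_J$ is affordable and the first inequality of (6) holds. Choose an integer $m_J\asymp K_J$ with $28\sqrt{\beta K_J/m_J}\le2^{-s-1}$.

**The discarded coefficients.** For any $k>0$, removing the $\lfloor k\rfloor$ largest entries of a vector $a$ leaves $\ell^2$ norm at most $k^{-\gamma}\|a\|_{\ell^p}$. By (11), the remainder in block $(y,j)$ has norm

$$\lesssim R\,2^{-sJ}\,2^{X},\qquad X=-\frac y2-\delta(j-J)+\gamma\eta d .$$

If $j\ge J$, then $X\le-\frac12\min(\delta,\frac12)\,d$.

If $j<J$, the remainder is zero unless $k_{y,j}<2^{j+1}$, that is, unless $J-j<1+\eta d$. In that case $y>(1-\eta)d-1$, and so

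$$X\le\tfrac12+\delta-\big(\tfrac12-\eta(s+\tfrac12)\big)d\le\tfrac12+\delta-\tfrac d4 .$$

Summing over the blocks gives $\|a_{\Gamma\setminus S_J}\|\lesssim R\,2^{-sJ}$.

**Conclusion.** Starting from zero, run the stages $J=0,\dots,J_*$, where $J_*=\lfloor\log_2N-D_*\rfloor$. Since $m_J\lesssim N2^{-D}(1+D)^2$, they use at most $N$ states when $D_*$ is a sufficiently large constant. Lemma 1 gives

$$E_J\le CR\,2^{-sJ}+2^{-s-1}E_{J-1},\qquad E_{-1}=\|f_T\|\lesssim R .$$

Hence $E_{J_*}\lesssim R\,2^{-sJ_*}\lesssim RN^{-s}$. If $J_*<0$, then $N$ is bounded and the zero readout suffices. $\square$

*Discarding high frequencies.* Every candidate has bandwidth at most $2N^{1+1/\eta}$. In step 1, set to zero the terms with $|\omega_j|>CN^{2+1/\eta}$. For large $C$, this adds a squared bias of at most $\|r\|^2/N\le v_i$ in Appendix A.3. Only the constants change.

### A.6 Proof of Theorem 4

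Fix a real function $\chi\in C_c^\infty(0,1)$ with $\|\chi\|_2=1$.

**Parts (a) and (b).** Let $n=4N$ and $\chi_l(x)=\sqrt n\,\chi(nx-l)$ for $0\le l<n$. Take $u_T=\sum_la_l\chi_l$ with real coefficients, and let the input vanish before this window. Then $\|\Delta_h^ru_T\|_p\lesssim\min(1,(nh)^r)\,n^{-\gamma}\|a\|_{\ell^p}$, and the same holds for its translates. Thus

$$R_T(u)\lesssim n^{s-\gamma}\|a\|_{\ell^p}\le n^s\|a\|_{\ell^2}.$$

The state has real dimension at most $n/2$.

For (a), take $a$ uniform on the unit sphere. Reflecting its component in the kernel preserves both its law and the state, so the mean square error is at least $1/2$. Rescale by a constant times $n^{-s}$.

For (b), the range of the readout has real dimension at most $n/2$. The average squared distance of the $\chi_l$ from that range is therefore at least $1/2$. Rescale by a constant times $n^{\gamma-s}$.

**Part (c).** On $[0,1]$ the Besov quasi-norm increases with $p$, so we may assume $1\le p<2$. By (a), we may also assume that $N$ is large. Fix integers $r>s$ and $M\ge1$, and put

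$$W=\big\lceil(\log N)^{1/M}\big\rceil,\qquad n=30WN .$$

We construct an input $u(t_T(\tau))=e^{-r\tau}F(\tau)$ with zero state. List the numbers $\lambda+r$, for the eigenvalues $\lambda$ of $A$, together with their conjugates as $z_j=y_j+ix_j$, $1\le j\le2N$. If $\mathcal LF$ vanishes at these points with multiplicity, then the real and imaginary parts of $u$ both have zero state.

The corresponding Blaschke product has boundary values

$$\Theta(\omega)=\prod_j\frac{\omega-x_j+iy_j}{\omega-x_j-iy_j}.$$

Thus every $F$ with $\hat F=\Theta\hat g$ and $g\in H$ has the required zeros.

*Step 1: many frequencies are nearly invisible.* Call an integer $\omega\in[1,n]$ *good* if

$$
|\omega-x_j|\ge2W\ \text{ for all }j,
\qquad
\sum_j\frac{y_j}{(\omega-x_j)^2+y_j^2}\le\frac1W .
$$

The first condition excludes at most $8WN$ integers. Over the remaining integers, each summand adds up to at most $\pi$. The second condition therefore excludes at most $2\pi WN$ more, and at least $n/2$ integers are good.

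Let $\omega$ be good and let $\zeta\in\mathbb C$ satisfy $|\zeta-\omega|\le W$. Then $|\zeta-x_j+iy_j|\ge\frac12|\omega-x_j+iy_j|$, so

$$
|\Theta(\zeta)|^{-2}=\prod_j\Big(1-\frac{4y_j\operatorname{Im}\zeta}{|\zeta-x_j+iy_j|^2}\Big)\le e^{16}.
$$

Let $\Pi_\omega$ be the Taylor polynomial of degree $M-1$ of $\xi\mapsto1/\Theta(\omega+\xi)$. Cauchy's estimates, together with $|\Theta|=1$ on $\mathbb R$, give

$$|\Theta(\omega+\xi)\Pi_\omega(\xi)-1|\lesssim(|\xi|/W)^M\qquad(\xi\in\mathbb R).$$

Define $F_\omega$ by $\hat F_\omega(\omega+\xi)=\Theta(\omega+\xi)\Pi_\omega(\xi)\hat\chi(\xi)$. The function $\Pi_\omega\hat\chi$ is the transform of a combination of derivatives of $\chi$, so $F_\omega$ has the required zeros. By Plancherel,

$$
\big\|(F_\omega-e^{i\omega\tau}\chi)^{(l)}\big\|_2\lesssim n^lW^{-M}\le\frac{n^l}{\log N}\qquad(0\le l\le r).
\tag{13}
$$

*Step 2: a cube of good frequencies.* Suppose that a set of integers $G\subset[1,n]$ has at least $\alpha n$ elements. Put $\ell=\lceil4/\alpha\rceil$, and let $D$ be a positive integer with $\ell D\le n$. The sets $G+jD$, $0\le j<\ell$, lie in $[1,2n]$. By inclusion–exclusion, two of them share at least $4n/\ell^2\ge\alpha^2n/8$ elements. Thus some positive multiple $d<\ell D$ of $D$ satisfies

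$$|G\cap(G-d)|\ge\alpha^2n/8 .$$

Let $m=\lfloor\log_2(\frac18\log_2N)\rfloor$. Start from the good set and $d_0=1$, and apply this step $m$ times. At step $\nu+1$, use $D=md_\nu$ and replace $G$ by $G\cap(G-d_{\nu+1})$. The successive density bounds are $8\cdot16^{-2^\nu}$. Every step is permitted, since $\ell D\le m^m16^{2^m}\le N$ for large $N$.

We obtain a set of good integers

$$Q=\omega_0+\{0,d_1\}+\dots+\{0,d_m\},\qquad d_{\nu+1}\ge md_\nu .$$

It has $2^m\asymp\log N$ elements, at mutual distances at least $m$.

*Step 3: concentration.* Let

$$P(\tau)=\sum_{\omega\in Q}e^{i\omega\tau}=e^{i\omega_0\tau}\prod_{\nu=1}^m(1+e^{id_\nu\tau}).$$

The separation of $Q$ and the smoothness of $\chi^2$ give $\|\chi P\|_2^2\ge2^m(1-C/m^2)$.

Put $V_\nu=\prod_{\nu'\le\nu}|1+e^{id_{\nu'}\tau}|^p$, and take integrals over $[0,2\pi]$. The Hölder and Bernstein inequalities give $\int|V_\nu'|\le4d_\nu\int V_\nu$. On each period of $e^{id_{\nu+1}\tau}$, bound $V_\nu$ by its mean plus its variation. This yields

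$$
\int V_{\nu+1}\le\mu_p^p\Big(\int V_\nu+\frac{2\pi}{d_{\nu+1}}\int|V_\nu'|\Big)\le\mu_p^p\Big(1+\frac{8\pi}m\Big)\int V_\nu .
$$

Hence $\|P\|_{L^p(0,2\pi)}\lesssim\mu_p^m$. Bernstein's inequality then gives $\|(\chi P)^{(l)}\|_p\lesssim n^l\mu_p^m$ for $l\le r$.

*Step 4: the input.* Let $F=\sum_{\omega\in Q}F_\omega$. By (13), $\|(F-\chi P)^{(l)}\|_2\lesssim n^l$ for $l\le r$. In particular, $F$ is bounded and $\|u_T\|_2\gtrsim2^{m/2}$.

For the scaled measure, $u_T(x)=x^rF(-\log x)$, so $|u_T^{(r)}(x)|\lesssim\sum_{l\le r}|F^{(l)}(-\log x)|$. For the translated measure, each window is a unit-length piece of $e^{-r\tau}F$. Since $p\le2$ and $\mu_p\ge1$, every window $v$ appearing in $R_T(u)$ satisfies

$$\|v\|_{B^s_{p,\infty}}\lesssim n^s\big(\|v\|_p+n^{-r}\|v^{(r)}\|_p\big)\lesssim n^s\mu_p^m .$$

Replace $u$ by whichever of its real and imaginary parts has the larger norm on the window, and normalize it so that $R_T(u)=1$. The inputs $u$ and $-u$ have the same state. On one of them, every readout has error at least

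$$
\|u_T\|_2\gtrsim n^{-s}\big(\sqrt2/\mu_p\big)^m\gtrsim N^{-s}(\log N)^{\kappa_p-s/M}.
$$

Taking $M$ sufficiently large completes the proof. $\square$
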